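# Supervised Learning without Spurious Stationary Points is Convex Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient training stops at a stationary point of the risk, so one would like a model whose stationary points are all good predictors. We determine which learning tasks have such a model. We prove that a stationary point of any continuously differentiable model can be located with polynomially many statistical queries, if a small fraction of the data distribution may be discarded (Theorem 2.1). No bound on gradients or conditioning is needed. Conversely, every adaptive, randomized statistical query algorithm can be replaced by the minimization of one convex loss of polynomial dimension (Theorem 2.2). For realizable and agnostic learning on finite domains, models without spurious stationary points, convex losses and statistical queries therefore have the same power, up to polynomial factors and an arbitrarily small loss of accuracy. Allowing strict saddle points adds nothing in agnostic learning, but makes every realizable task of small VC dimension solvable (Theorem 2.5). As applications, we obtain convex losses for noisy labels and answer questions of Chornomaz, Moran and Waknine about reductions to convex optimization.

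## 1 Introduction

Supervised learning reaches its target indirectly. One chooses a loss that can be evaluated on the available labels, minimizes its expectation, and reads the target from the result. Xie et al. (2022) used this view to explain several methods. A globally optimal network of unlimited capacity minimizes the conditional risk at each input, so any target that can be written as a risk minimizer can be learned from accessible labels. To reach the conditional variance, they chained two regressions.

This leaves open which targets a small trained model can reach. If "trained" means globally optimal, all of them can be reached, because one real parameter can run through any finite list of candidate answers. Gradient methods, however, only promise a stationary point.

The usual remedy is a loss without spurious stationary points. Convexity is the classical way to obtain one. The theory of deep learning uses weaker conditions, such as the Polyak–Łojasiewicz inequality (Karimi et al., 2016), and one might expect these to solve more tasks. We show that they do not when the guarantee is distribution-free. The tasks solved in either way are those solved by a short chain of approximate expectations, that is, by the statistical query (SQ) algorithms of Kearns (1998).

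The contributions are: (1) an equivalence between models without spurious stationary points, convex losses and SQ algorithms, for every architecture and every continuously differentiable loss; (2) a determination of when strict saddle points go beyond this equivalence; (3) explicit separations showing that the dimension needed by a convex loss is controlled neither by VC dimension nor by sign-rank.

Section 2 states the theorems and their first consequences. Section 3 works out two tasks. Section 4 discusses earlier work and Section 5 concludes. The longer proofs are in Appendix A.

## 2 Theory

### 2.1 Notation

Observations $z$ lie in a finite set $Z$ of size $n\ge2$. Our bounds depend on $\log n$, the number of bits in one observation. We write $\Delta$ for the distributions on $Z$ and $\mathrm{TV}$ for total variation distance.

A *task* consists of a set $\mathcal A$ of decisions, a target loss $\ell:\mathcal A\times Z\to[0,1]$, a nonempty comparison class $\mathcal C\subseteq\mathcal A$, and a family $\mathcal P\subseteq\Delta$. The excess risk is
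$$e(a,p)=\mathbb E_p\ell(a,z)-\mathrm{opt}(p),\qquad \mathrm{opt}(p)=\inf_{c\in\mathcal C}\mathbb E_p\ell(c,z).$$
It satisfies $|e(a,p)-e(a,p')|\le2\,\mathrm{TV}(p,p')$.

The task is *hereditary* if $p\in\mathcal P$ and $\operatorname{supp}p'\subseteq\operatorname{supp}p$ imply $p'\in\mathcal P$. *Agnostic* tasks, where $\mathcal P=\Delta$, are hereditary. So is *realizable* classification, where $\mathcal A$ contains all classifiers, $\ell$ is the 0-1 loss, and $\mathcal P$ consists of the distributions on which some member of $\mathcal C$ makes no error.

A *model with $d$ parameters* consists of a nonempty compact convex set $\Theta\subset\mathbb R^d$, a training loss $L(\theta,z)$ that is $C^1$ in $\theta$ near $\Theta$, and an arbitrary decoder $\psi:\Theta\to\mathcal A$. Its risk is $R_p(\theta)=\mathbb E_pL(\theta,z)$. Table 1 gives two readings.

*Table 1: The notation in two scenarios, with input $y$ and label $x$.*

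| Scenario | Observation $z$ | Parameter $\theta$ | Decision $\psi(\theta)$ |
|---|---|---|---|
| Training a network | pair $(x,y)$ | weights | predictor $f(\cdot;\theta)$ |
| Conditional risk at input $y$ | label $x\sim p(x\mid y)$ | network output at $y$ | class, set or ranking |

A point $\theta$ is *stationary* if $\langle\nabla R_p(\theta),\theta'-\theta\rangle\ge0$ for all $\theta'\in\Theta$. For a $C^2$ loss, a stationary point is *second-order stationary* unless it is a strict saddle, meaning an interior point where the Hessian has a negative eigenvalue. An *$\alpha$-minimizer* satisfies $R_p(\theta)\le\inf R_p+\alpha$.

A model is *$\beta$-benign* if $e(\psi(\theta),p)\le\beta$ for every $p\in\mathcal P$ and every stationary point $\theta$ of $R_p$. It is *second-order $\beta$-benign* if this holds at all second-order stationary points.

An *SQ algorithm* with tolerance $\tau$ adaptively chooses functions $\phi:Z\to[0,1]$ and receives numbers within $\tau$ of $\mathbb E_p\phi$. It may be randomized. It *achieves* $\beta$ if, for every $p\in\mathcal P$ and every valid oracle, its output has excess risk at most $\beta$ with probability at least $2/3$. In the second scenario of Table 1, one query is one L2 regression.

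### 2.2 Locating the Stationary Points of a Model

The gradient of a general model may be dominated by observations too rare for any query to detect. The first theorem shows that this obstacle disappears once a little mass may be discarded.

**Theorem 2.1.** *Fix a model with $d$ parameters and $\varepsilon\in(0,1]$. In each case below there is a deterministic SQ algorithm that makes $O(D^6\varepsilon^{-4}\log n)$ queries of tolerance $\varepsilon^2/(96D^2)$ and, for every $p\in\Delta$, returns $\theta\in\Theta$ with the stated property.*

*(a) With $D=d+1$: the point $\theta$ is stationary for $R_{p'}$, for some $p'\in\Delta$ with $p'\le(1+\varepsilon)p$.*

*(b) With $D=d^2+d+1$ and a $C^2$ loss: there are $p',r\in\Delta$ with $\mathrm{TV}(p,p')\le\varepsilon$ such that $\theta$ minimizes $R_r$, and $R_{p'}$ and $R_r$ have the same gradient and Hessian at $\theta$. In particular, $\theta$ is second-order stationary for $R_{p'}$.*

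The proof is in Appendix A.2. Stationarity is exact, and the bounds depend on the model only through $d$. In (a), $p'$ is obtained from $p$ by deleting mass and renormalizing, so it is realizable whenever $p$ is. In (b), mass may also be added.

The proof maintains a guess $r$ for $p$. Brouwer's theorem provides a point $\theta$ and a slight downweighting of $r$ for which $\theta$ is stationary and no observation has outsized influence on the gradient. If $p$ agrees with $r$ on $O(D^2)$ bounded statistics, stationarity transfers to a reweighting of $p$. Otherwise the disagreement improves the guess.

### 2.3 An Equivalent Convex Training Target

The second theorem replaces an entire adaptive computation by one convex loss, fixed in advance.

**Theorem 2.2.** *Suppose an SQ algorithm with $Q\ge1$ queries of tolerance $\tau\in(0,1]$ achieves $\beta\in[0,1]$ on a task, which need not be hereditary. For $\varepsilon\in(0,1]$, put*
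$$\eta=\min\{\tau/(72Q),\ \varepsilon/9\},\qquad \Lambda=\eta^{-2}\ln n.$$
*There are a model with $d=O(Q\Lambda\log\Lambda)$ parameters and a number $\alpha=\eta^{O(Q)}$ such that each $L(\cdot,z)$ is smooth, nonnegative and strongly convex on $\Theta=[-1,2]^d$, and*
$$e(\psi(\theta),p)\le\beta+\varepsilon$$
*for every $p\in\mathcal P$ and every $\alpha$-minimizer $\theta$ of $R_p$.*

*With probability at least $1-\delta$, the same bound holds for all $\alpha$-minimizers of the empirical risk on $O\big(\eta^{-2}(Q\log(1/\eta)+\log(d/\delta))\big)$ independent samples from $p$.*

The proof is in Appendix A.4. Evaluating the loss or the decoder amounts to simulating $O(\Lambda\log\Lambda)$ runs of the algorithm.

We now combine the theorems. Let $N_{\rm cvx}(\beta)$, $N_1(\beta)$ and $N_2(\beta)$ be the least numbers of parameters of a convex $\beta$-benign model, a $\beta$-benign model, and a second-order $\beta$-benign model. Let $\mathrm{SQ}(\beta)$ be the least $m\ge1$ such that $m$ queries of tolerance $1/m$ achieve $\beta$.

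**Corollary 2.3.** *For a hereditary task, any two $F,F'$ of the quantities $N_{\rm cvx},N_1,\mathrm{SQ}$ satisfy*
$$F(\beta+\varepsilon)\le\operatorname{poly}\big(F'(\beta),\log n,1/\varepsilon\big),$$
*where the polynomial is universal. For an agnostic task, $N_2$ may be added to the list.*

*Proof.* Clearly $N_1\le N_{\rm cvx}$. Apply Theorem 2.1(a) to a $\beta$-benign model and output $\psi(\theta)$. Since $p'\in\mathcal P$ and $\mathrm{TV}(p,p')\le\varepsilon$, this achieves $\beta+2\varepsilon$. For agnostic tasks, part (b) does the same for second-order benign models. Theorem 2.2 bounds both $N_{\rm cvx}$ and $N_2$ in terms of $\mathrm{SQ}$. Compose these bounds and rescale $\varepsilon$. ∎

Thus a benign network can be replaced by one convex loss that serves all of $\mathcal P$. The decoder of this loss returns a predictor of the original architecture.

#### 2.3.1 Classification with noisy labels

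Suppose a true label $x$ is reported as $x'$ with probability $T_{xx'}$, where $T$ is known and invertible. Let $b$ be the largest absolute row sum of $T^{-1}$. Correcting a loss by $T^{-1}$ removes the bias but can destroy convexity (Natarajan et al., 2013), and convex potentials of the margin can fail under such noise (Long and Servedio, 2010). Nevertheless, convexity can always be restored.

**Corollary 2.4.** *If a hereditary task has a $\beta$-benign model with $d$ parameters, then it has a convex model with $\operatorname{poly}(d,b,\log n,1/\varepsilon)$ parameters whose minimizer under the noisy distribution has clean excess risk at most $\beta+\varepsilon$.*

*Proof.* For $\phi:Z\to[0,1]$, put $\tilde\phi(\cdot,y)=\frac12+\frac1{2b}T^{-1}\phi(\cdot,y)$. This takes values in $[0,1]$, and its noisy expectation is $\frac12+\frac1{2b}\mathbb E_p\phi$. The algorithm of Theorem 2.1(a) can therefore run on noisy data with its tolerance divided by $2b$. Apply Theorem 2.2 to the family of noisy distributions with target loss $\tilde\ell$, whose excess risk is the clean excess risk divided by $2b$. ∎

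#### 2.3.2 Networks trained with finite precision

Theorem 2.2 also applies to networks that do have spurious stationary points. Suppose $t$ steps of gradient descent on $d$ weights solve a task, with per-example gradient coordinates clipped to $[-1,1]$ and arbitrary errors of size $\tau$ in each coordinate of the expected gradient. This is an SQ algorithm with $td$ queries. Hence a convex loss with $\operatorname{poly}(t,d,1/\tau,\log n,1/\varepsilon)$ parameters matches it up to $\varepsilon$.

### 2.4 The Power of Saddle Points

Many nonconvex guarantees allow bad stationary points provided they are strict saddles (Ge et al., 2015). By Corollary 2.3, this gains at most a polynomial in agnostic learning. Realizable learning is different.

**Theorem 2.5.** *For every class $\mathcal C$ of binary classifiers and every $\varepsilon\in(0,1]$, the realizable task has a smooth second-order $\varepsilon$-benign model with at most*
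$$(1+\log_2|\mathcal C|)(1+2\lceil\log_2n\rceil)$$
*parameters.*

The proof is in Appendix A.5. By Sauer's lemma, the bound is $O(\mathrm{VC}\cdot\log^2n)$ for a class of VC dimension $\mathrm{VC}\ge1$.

### 2.5 Summary

*Table 2: The number of parameters needed. "SQ complexity" is meant in the sense of Corollary 2.3.*

| Points that must be good | Realizable | Agnostic |
|---|---|---|
| Minimizers of a convex loss | SQ complexity | SQ complexity |
| All stationary points | SQ complexity | SQ complexity |
| All second-order stationary points | $O(\mathrm{VC}\cdot\log^2n)$ | SQ complexity |

In particular, every SQ lower bound for a hereditary task forces spurious stationary points in all small models.

## 3 Two Tasks as Examples

Chornomaz et al. (2025) define the *SCO dimension* of a binary class. It is the least $d$ for which there are a convex set $W\subseteq\mathbb R^d$, convex losses $L(\cdot,z):W\to[0,\infty)$, a decoder, and numbers $\alpha>0$ and $\beta<1/2$, such that every $\alpha$-minimizer for a realizable distribution decodes to a classifier of error at most $\beta$.

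They place this dimension between the VC dimension and the sign-rank, which is the least dimension in which the class can be represented by halfspaces. They ask whether it is bounded above by a function of the VC dimension, or below by a growing function of the sign-rank. Both answers are negative, with polynomial gaps.

### 3.1 Lines and Parities

Let $\mathcal C$ consist of the indicators of affine hyperplanes in $\mathbb F_q^k$. For $k=2$ these are lines, and the VC dimension is at most two. For $q=2$ they are the nonconstant parities and their negations.

**Theorem 3.1.** *If $2d+1<q^{(k-1)/2}/4$, every model with $d$ parameters has a point that is stationary for two realizable distributions with the same input marginal and opposite labels. The SCO dimension of $\mathcal C$ is at least $q^{(k-1)/2}/8-1/2$.*

The proof is in Appendix A.6. At that point, any decoder has error at least $1/2$ on one of the two distributions. Learning $k$-bit parities without spurious stationary points thus needs $\Omega(2^{k/2})$ parameters. With strict saddles allowed, $O(k^2)$ suffice by Theorem 2.5.

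The same argument bounds the number of outputs of a conditional risk minimizer. The *convex calibration dimension* (Ramaswamy and Agarwal, 2016) uses convex sets, losses and decoders as above. It requires that, for each $p\in\Delta$, there be an $\alpha>0$ such that all $\alpha$-minimizers decode to exactly optimal decisions. The general lower-bound method of Finocchiaro et al. (2021) counts the linear constraints needed to keep a decision optimal. It can be very far from the truth.

**Proposition 3.2.** *There is a target loss on $n=q^2$ labels with convex calibration dimension at least $n^{1/4}/4-1$ and the following property. For every $p\in\Delta$ there is $g:Z\to\mathbb R^3$ such that one decision is optimal on all of $\{p'\in\Delta:\mathbb E_{p'}g=\mathbb E_pg\}$.*

The proof is in Appendix A.7.

### 3.2 Subsets of Real Lines

Convex losses can also be much more powerful than linear classifiers on fixed features.

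**Theorem 3.3.** *For infinitely many $N$, some class on $N$ inputs has sign-rank $\Omega(N^{1/3}/\log N)$ and a convex $0$-benign model with six parameters. Its SCO dimension is at most six.*

The proof is in Appendix A.8. The loss is a single L2 regression.

## 4 Related Works

Feldman, Guzmán and Vempala (2017) give the closest earlier result to Theorem 2.1. For convex losses with values in $[-1,1]$, they find an $\alpha$-minimizer using queries of tolerance $\Omega(\alpha/d)$. Following Feldman, Perkins and Vempala (2015), they deduce lower bounds on convex relaxations. Their tolerance deteriorates with $\alpha$, whereas Theorem 2.1 needs neither convexity nor any scale for the loss. Shalev-Shwartz et al. (2017) show that bounded gradients carry little information about a parity, and Feldman (2017) proves SQ hardness of lines over finite fields. Theorem 3.1 produces exact stationary points without a gradient bound.

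In the other direction, Abbe and Sandon (2020) and Abbe et al. (2021) simulate learning algorithms by the training trajectories of specially designed nonconvex networks. Theorem 2.2 simulates SQ algorithms by the minimizer of a convex loss, so initialization and trajectory play no role. We know of no published result of this kind.

Several ingredients are borrowed. The weights in Lemma A.1 are of the bounded-influence type of Krasker and Welsch (1982). They are related to outlier removal (Blum et al., 1998), Forster's transform (2002), and leverage-score reweighting (Cohen et al., 2015). The update of the guess follows Hardt and Rothblum (2010) and Feldman (2017). Randomly shifted rounding of SQ answers appears in Impagliazzo et al. (2022), and double sampling is due to Vapnik and Chervonenkis (1971). The idea of counting sign patterns on point-line incidences, used in Theorem 3.3, comes from Hatami et al. (2022).

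## 5 Conclusion

For hereditary tasks, absence of spurious stationary points, convexity and SQ learnability are polynomially equivalent. Strict saddles can save exponentially many parameters in realizable learning, and only polynomially many in agnostic learning.

The equivalence concerns the number of parameters, and its polynomial degrees are large. The algorithm of Theorem 2.1 makes few queries but is not shown to be computationally efficient. The convex loss of Theorem 2.2 needs only polynomially many samples, but it is ill-conditioned and its decoder is nonlinear.

## A Proofs

Vector norms are Euclidean. Matrix norms are operator norms unless marked $F$ for Frobenius.

### A.1 Two lemmas on reweighting

**Lemma A.1.** *Let $\Theta\subset\mathbb R^d$ be nonempty, compact and convex. Let $V:\Theta\times Z\to\mathbb R^d$ and $G:\Theta\times Z\to\mathbb R^D$ be continuous in $\theta$. For any $r\in\Delta$ and $\kappa>0$ there are $\theta\in\Theta$, weights $\lambda_z\in[0,1]$, vectors $v_z\in\mathbb R^D$ and a matrix $S$ such that:*

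1. *$\langle\mathbb E_r[\lambda_zV(\theta,z)],\theta'-\theta\rangle\ge0$ for all $\theta'\in\Theta$;*
2. *$\mathbb E_r\lambda\ge1-D/\kappa$;*
3. *$\|v_z\|^2\le\kappa$ for all $z$, and $\mathbb E_r[vv^\top]\preceq I$;*
4. *$\lambda_zG(\theta,z)=Sv_z$ for all $z$, and $S(I-\mathbb E_r[vv^\top])=0$.*

*Proof.* Fix $\zeta\in(0,1]$. For $(\theta,\lambda)\in\Theta\times[0,1]^Z$, write $G_z=G(\theta,z)$ and
$$M=\zeta I+\mathbb E_r[\lambda_z^2G_zG_z^\top].$$
Let $\Pi_\Theta$ be Euclidean projection. The map
$$\theta\mapsto\Pi_\Theta\big(\theta-\mathbb E_r[\lambda_zV(\theta,z)]\big),\qquad 
\lambda_z\mapsto\sqrt{\frac{\kappa}{\max\{\kappa,\ G_z^\top M^{-1}G_z\}}}$$
is a continuous self-map of $\Theta\times[0,1]^Z$. By Brouwer's theorem it has a fixed point, which satisfies property 1.

At this point put $S=M^{1/2}$ and $v_z=\lambda_zM^{-1/2}G_z$. Then $\lambda_zG_z=Sv_z$ and $\mathbb E_r[vv^\top]=I-\zeta M^{-1}$. Moreover $\|v_z\|^2\le\kappa$, with equality when $\lambda_z<1$. Taking traces gives $\kappa\,r\{\lambda<1\}\le D$, which implies property 2. Finally,
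$$\|S(I-\mathbb E_r[vv^\top])\|=\|\zeta M^{-1/2}\|\le\sqrt\zeta.$$
The quantities $\theta,\lambda,v,S$ are bounded uniformly in $\zeta$. A subsequential limit as $\zeta\to0$ has all four properties. ∎

**Lemma A.2.** *Take the objects of Lemma A.1. For $p\in\Delta$, put*
$$\delta_1=\sqrt\kappa\,\|\mathbb E_pv-\mathbb E_rv\|,\qquad\delta_2=\|\mathbb E_p[vv^\top]-\mathbb E_r[vv^\top]\|.$$
*If $\delta_1+\delta_2<1$, there is a measure $\mu$ on $Z$ with*
$$0\le\mu\le\Big(1+\frac{\delta_1}{1-\delta_2}\Big)p,\qquad\sum_z\mu_zG(\theta,z)=\mathbb E_r[\lambda_zG(\theta,z)].$$

*Proof.* Let $F=I+\mathbb E_p[vv^\top]-\mathbb E_r[vv^\top]$, so that $\|F^{-1}\|\le1/(1-\delta_2)$. Set
$$w=F^{-1}(\mathbb E_rv-\mathbb E_pv),\qquad\mu_z=p_z\lambda_z(1+\langle w,v_z\rangle).$$
Since $|\langle w,v_z\rangle|\le\delta_1/(1-\delta_2)<1$, the bounds on $\mu$ hold. Property 4 gives $S\,\mathbb E_p[vv^\top]=SF$. Hence
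$$\sum_z\mu_zG(\theta,z)=S\,\mathbb E_pv+SFw=S\,\mathbb E_rv=\mathbb E_r[\lambda_zG(\theta,z)].\qquad∎$$

### A.2 Proof of Theorem 2.1

Put $\gamma=\varepsilon/4$, $\kappa=D/\gamma$ and $\tau=\gamma/(6\kappa D)=\varepsilon^2/(96D^2)$. For each $r\in\Delta$, choose $(\theta,\lambda,v)$ from Lemma A.1 as follows.

- In case (a), use $V=\nabla L$ and $G=(1,\nabla L)$.
- In case (b), let $\theta$ minimize $R_r$. Apply the lemma to the one-point set $\{\theta\}$ with $V=0$ and $G=(1,\nabla L,\nabla^2L)$.

The *tests at $r$* are the $D+D^2$ functions
$$z\mapsto\tfrac12\big(1+v_{z,i}/\sqrt\kappa\big),\qquad z\mapsto\tfrac12\big(1+v_{z,i}v_{z,j}/\kappa\big).$$
They take values in $[0,1]$.

**The algorithm.** Start with $r$ uniform and query every test $\phi$ at $r$. If all answers are within $2\tau$ of the respective values $\mathbb E_r\phi$, return $\theta$.

Otherwise, after replacing $\phi$ by $1-\phi$ if necessary, we know a test with $\mathbb E_p\phi-\mathbb E_r\phi>\tau$. Replace $r$ by the distribution proportional to $re^{4\tau\phi}$ and repeat. By Hoeffding's lemma, this decreases $\mathrm{KL}(p\|r)$ by
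$$4\tau\,\mathbb E_p\phi-\ln\mathbb E_re^{4\tau\phi}\ge4\tau^2-(4\tau)^2/8=2\tau^2.$$
Initially $\mathrm{KL}(p\|r)\le\ln n$. There are therefore at most $\ln n/(2\tau^2)$ updates, which gives the query bound.

**Correctness.** On stopping, $|\mathbb E_p\phi-\mathbb E_r\phi|\le3\tau$ for every test. Thus $\delta_1\le6\tau\kappa\sqrt D\le\gamma$ and $\delta_2\le6\tau\kappa D=\gamma$. Lemma A.2 gives $\mu\le(1+2\gamma)p$. Because the first coordinate of $G$ is $1$, the mass of $\mu$ is $\mathbb E_r\lambda\ge1-\gamma$.

In case (a), let $p'=\mu/\mathbb E_r\lambda$. Since $\gamma\le1/4$,
$$p'\le\frac{1+2\gamma}{1-\gamma}\,p\le(1+\varepsilon)p.$$
The gradient $\nabla R_{p'}(\theta)$ is a positive multiple of $\mathbb E_r[\lambda_z\nabla L(\theta,z)]$, so $\theta$ is stationary by property 1.

In case (b), let $p'_z=\mu_z+(1-\lambda_z)r_z$. Then $\sum_zp'_zG(\theta,z)=\mathbb E_rG(\theta,z)$. Hence $p'$ is a distribution, and the gradients and Hessians agree. Finally, $\mathrm{TV}(p,p')=\sum_z(p'_z-p_z)_+\le3\gamma\le\varepsilon$. ∎

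### A.3 Merging a chain of regressions

**Lemma A.3.** *Let $f_1,\dots,f_J:\mathbb R^J\times Z\to[0,1]$ be smooth in $\theta$, with $f_j$ depending only on $\theta_1,\dots,\theta_{j-1}$ and $z$. Suppose $\|\nabla f_j\|\le B$ and $\|\nabla^2f_j\|\le B^2$, where $B\ge1$. For $\eta\in(0,1]$, put $\rho=\eta^2/(24B^2)$ and*
$$L(\theta,z)=\sum_{j=1}^J\rho^j\big(\theta_j-f_j(\theta,z)\big)^2,\qquad\theta\in[-1,2]^J.$$
*For $p\in\Delta$, write $\bar f_j=\mathbb E_pf_j(\theta,z)$. Then:*

1. *each $L(\cdot,z)$ is strongly convex;*
2. *every $\rho^{J+1}$-minimizer of $R_p$ has $|\theta_j-\bar f_j|\le\eta$ for all $j$;*
3. *$|\rho^{-j}\partial_jR_p-2(\theta_j-\bar f_j)|\le\eta$ and $|\rho^{-j}\partial_j^2R_p-2|\le1/2$ throughout the box.*

*Proof.* We use $|\theta_j-f_j|\le2$ and $\sum_{i>j}\rho^i\le2\rho^{j+1}$. For $h\in\mathbb R^J$,
$$\begin{aligned}
\tfrac12h^\top\nabla^2L\,h&=\sum_j\rho^j\big[(h_j-\langle\nabla f_j,h\rangle)^2-(\theta_j-f_j)\,h^\top\nabla^2f_j\,h\big]\\
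&\ge\sum_j\rho^j\Big[\tfrac12h_j^2-3B^2\sum_{i<j}h_i^2\Big]\\
&\ge\big(\tfrac12-6B^2\rho\big)\sum_j\rho^jh_j^2\ \ge\ \tfrac14\sum_j\rho^jh_j^2.
\end{aligned}$$
This proves part 1.

For part 2, replace $\theta_j$ by $\bar f_j$. Earlier terms of $R_p$ do not change. Term $j$ decreases by $\rho^j(\theta_j-\bar f_j)^2$, and later terms increase by at most $8\rho^{j+1}$ in total. Hence $(\theta_j-\bar f_j)^2\le9\rho\le\eta^2$.

For part 3, later terms contribute at most $8B\rho\le\eta$ to $\rho^{-j}\partial_jR_p$, and at most $12B^2\rho\le1/2$ to $\rho^{-j}\partial_j^2R_p$, in absolute value. ∎

**Encoding an algorithm.** Consider a deterministic algorithm that makes $J$ queries. By truncating and padding, we may assume that it does so, and produces an output, on every sequence of answers.

Associate to step $j$ a grid $o_j+\tau\mathbb Z$, which cuts the line into half-open *cells*. Let $\phi_j[\theta]$ be the $j$th query when the earlier answers are the midpoints of the cells containing $\theta_1,\dots,\theta_{j-1}$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that vanishes on $[0,\frac12]$ and equals $1$ on $[1,\infty)$. For $\eta<\tau/2$, define
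$$f_j(\theta,z)=\phi_j[\theta](z)\prod_{i<j}\chi\big(\operatorname{dist}(\theta_i,o_i+\tau\mathbb Z)/\eta\big).\tag{1}$$
The product vanishes near every discontinuity of $\phi_j[\theta]$, so Lemma A.3 applies with $B=O(J/\eta)$. If all earlier coordinates are at distance at least $\eta$ from their grids, then $f_j=\phi_j[\theta]$.

### A.4 Proof of Theorem 2.2

The encoding (1) fails when an expectation lies near a grid point. We use several copies of the algorithm, chosen so that for every $p\in\mathcal P$ at least one copy works.

**Step 1: random copies.** A *copy* consists of a random seed for the algorithm and independent uniform offsets $o_1,\dots,o_Q\in[0,\tau)$. Its *run on $p$* answers each query by the midpoint of the cell containing the true expectation. When the algorithm outputs $a$, append $\ell(a,\cdot)$ as query $Q+1$.

The *value* of the run is the expectation of this last query. Its *margin* is the least distance from one of the first $Q$ expectations to the corresponding grid.

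Call a copy *excellent* for $p$ if its margin is at least $6\eta$ and its value is at most $\mathrm{opt}(p)+\beta$. For fixed offsets the answers form a valid oracle, so the value condition has probability at least $2/3$ when $p\in\mathcal P$. The $j$th expectation is independent of $o_j$, so the margin condition fails with probability at most $12\eta Q/\tau\le1/6$. A random copy is therefore excellent with probability at least $1/2$.

Induction on the steps gives the following stability property.

$(*)$ Suppose $p$ and $\tilde p$ give expectations within $s$ of each other on all queries of the run on $p$. If either run has margin greater than $s$, the runs coincide, and their margins and values differ by at most $s$.

**Step 2: a fixed list of copies.** Let $\mathcal P_0\subseteq\mathcal P$ be a finite $\eta$-net in total variation. Call a copy *good* for $p$ if its margin is at least $4\eta$ and its value is at most $\mathrm{opt}(p)+\beta+3\eta$. We claim that some list of $K=O(\Lambda\log\Lambda)$ copies contains a good copy for each $p\in\mathcal P_0$.

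Put $m=\lceil\ln(8K(Q+1))/(2\eta^2)\rceil$. For an empirical distribution $\tilde p$ of $m$ points and a number $t\in\eta\mathbb Z\cap[0,3]$, let $\mathcal S(\tilde p,t)$ be the set of copies whose run on $\tilde p$ has margin at least $5\eta$ and value at most $t$. There are at most $U=n^m(3/\eta+1)$ such sets.

Draw $2K$ independent copies. Let $E$ be the event that some $p\in\mathcal P_0$ has no good copy among the first $K$. On $E$, choose such a $p$ using only those $K$ copies. With conditional probability at least $1/2$, at least $K/2$ of the remaining copies are excellent for $p$.

Suppose this happens. By Hoeffding's inequality, some empirical distribution $\tilde p$ of $m$ points matches $p$ within $\eta$ on all $2K(Q+1)$ queries of the runs on $p$. Choose $t\in\eta\mathbb Z$ between $\mathrm{opt}(p)+\beta+\eta$ and $\mathrm{opt}(p)+\beta+2\eta$. By $(*)$, every drawn excellent copy lies in $\mathcal S(\tilde p,t)$, and every drawn copy in this set is good. The set therefore contains none of the first $K$ copies and at least $K/2$ of the last $K$.

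For any fixed set, this event has probability at most $2^{-K/2}$. Indeed, given that $j$ drawn copies belong to the set, they all lie in the second half with probability $\binom Kj/\binom{2K}j\le2^{-j}$. Thus
$$\Pr(E)\le2U\,2^{-K/2}.$$
Since $Q+1\le\Lambda$, the right side is below one when $K$ is a sufficiently large constant times $\Lambda\log\Lambda$. This proves the claim.

**Step 3: the loss and decoder.** Give each copy its own block of $J=Q+1$ parameters, with the loss from Lemma A.3 and (1). Add these losses and put $\alpha=\rho^{Q+2}=\eta^{O(Q)}$. The sum is smooth, nonnegative and strongly convex, with $d=K(Q+1)$ parameters. An $\alpha$-minimizer of the sum is an $\alpha$-minimizer in each block.

Call a block *readable* if its first $Q$ coordinates are at distance at least $\eta$ from their grids. The decoder selects the readable block with the smallest last coordinate and returns that copy's output on the corresponding cell midpoints. If no block is readable, it returns an arbitrary decision.

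**Step 4: correctness.** Let $\Phi$ contain all queries that the copies can make on cells meeting $[-1,2]$. Then $|\Phi|\le d(5/\tau)^Q$. Fix $p\in\mathcal P$, and let $p'$ be any distribution that matches $p$ within $\eta$ on $\Phi$. Consider an $\alpha$-minimizer of $R_{p'}$.

Choose $p_0\in\mathcal P_0$ within $\eta$ of $p$, and a copy that is good for $p_0$. By $(*)$, its run on $p'$ has margin at least $2\eta$ and value at most
$$\mathrm{opt}(p_0)+\beta+5\eta\le\mathrm{opt}(p)+\beta+6\eta.$$
By part 2 of Lemma A.3 and induction, each coordinate of its block is within $\eta$ of the corresponding expectation in this run. The block is therefore readable, and its last coordinate is at most $\mathrm{opt}(p)+\beta+7\eta$.

In any readable block with output $a$, the last coordinate is within $\eta$ of $\mathbb E_{p'}\ell(a,z)$, and hence within $2\eta$ of $\mathbb E_p\ell(a,z)$. The selected decision thus has excess risk at most $\beta+9\eta\le\beta+\varepsilon$.

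Taking $p'=p$ proves the population statement. Hoeffding's inequality and a union bound over $\Phi$ prove the empirical statement. ∎

### A.5 Proof of Theorem 2.5

**Step 1: saddles remove the dependence on tolerance.** We show that a deterministic SQ algorithm with $Q$ queries and any positive tolerance gives a second-order benign model with $Q$ parameters and the same guarantee.

Write the tolerance as $2\tau$, where we may assume $\tau\le1$. Use (1) with all grids equal to $\tau\mathbb Z$ and with $\eta=\tau/6$. Add to the loss of Lemma A.3 the term
$$\sum_{j=1}^Q\rho^j\,\frac{\tau^2}{2\pi}\cos(2\pi\theta_j/\tau).$$
By part 3 of that lemma, the new risk satisfies
$$|\rho^{-j}\partial_jR_p-2(\theta_j-\bar f_j)|\le\tfrac76\tau,\qquad\rho^{-j}\partial_j^2R_p\le\tfrac52-2\pi\cos(2\pi\theta_j/\tau).$$

The first inequality gives $\partial_jR_p>0$ at $\theta_j=2$ and $\partial_jR_p<0$ at $\theta_j=-1$. Every stationary point is therefore interior, and satisfies $|\theta_j-\bar f_j|\le\tau$.

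If some $\theta_j$ is within $\eta$ of the grid, the cosine is at least $1/2$ and $\partial_j^2R_p<0$, so the point is a strict saddle. At a second-order stationary point, all cutoffs in (1) thus equal one. The cell midpoints are then within $3\tau/2$ of the true expectations and form a valid sequence of answers. The decoder returns the algorithm's output on them.

**Step 2: the halving algorithm.** Use tolerance $t=\varepsilon/(8n)$. Maintain the members of $\mathcal C$ consistent with the observations found so far, and let $h$ be their majority vote. Query the error of $h$. If the answer is at most $\varepsilon-t$, return $h$, whose error is then at most $\varepsilon$.

Otherwise the set of observations misclassified by $h$ has mass greater than $\varepsilon-2t$. Split it as evenly as possible, query both parts, and keep the part with the larger answer. A set of mass $u$ is replaced by one of mass at least $u/2-t$. After $\lceil\log_2n\rceil$ splits, a single observation remains, of mass at least
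$$\frac{\varepsilon-2t}{2n}-2t>0.$$
It is therefore consistent with the target classifier, and it eliminates at least half of the maintained classifiers. There are at most $\log_2|\mathcal C|$ such eliminations, which gives the stated number of queries. ∎

### A.6 Proof of Theorem 3.1

**Lemma A.4.** *Let $V,G$ be as in Lemma A.1, on the observation set $\mathbb F_q^k$, with the first coordinate of $G$ equal to $1$. Put $s=q^{k-1}$ and suppose $16D^2<s$. There are $\theta\in\Theta$, a distribution $\nu$, and distributions $\mu,\mu'$ on two distinct parallel hyperplanes, such that all atoms of $\mu,\mu'$ are at most $4/s$ and*
$$\langle\mathbb E_\nu V(\theta,\cdot),\theta'-\theta\rangle\ge0\ \ \text{for all }\theta'\in\Theta,\qquad\mathbb E_\mu G(\theta,\cdot)=\mathbb E_{\mu'}G(\theta,\cdot)=\mathbb E_\nu G(\theta,\cdot).$$

*Proof.* Apply Lemma A.1 with $r$ uniform and $\kappa=2D$. Then $\mathbb E_r\lambda\ge1/2$. Put $\nu=\lambda r/\mathbb E_r\lambda$.

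Let $H$ be a uniformly random affine hyperplane, and let $p_H$ be uniform on its $s$ points. Each point belongs to $H$ with probability $1/q$, and each pair of distinct points with a common probability $\omega\ge0$. For a vector-valued $g$ with $\mathbb E_rg=0$,
$$\mathbb E_H\Big\|\sum_{y\in H}g(y)\Big\|^2=\Big(\frac1q-\omega\Big)\sum_y\|g(y)\|^2\le s\,\mathbb E_r\|g\|^2.$$
By centering, $\mathbb E_H\|\mathbb E_{p_H}g-\mathbb E_rg\|^2\le\mathbb E_r\|g\|^2/s$ for every $g$.

Apply this to $v$ and to $vv^\top$, using $\mathbb E_r\|v\|^2\le D$ and $\mathbb E_r\|vv^\top\|_F^2\le\kappa D$. For $p=p_H$, the quantities of Lemma A.2 satisfy
$$\mathbb E_H[\delta_1^2+\delta_2^2]\le4D^2/s<1/4.$$
More than half of the hyperplanes therefore have $\delta_1^2+\delta_2^2<1/2$, and hence $\delta_1+\delta_2<1$. Each parallel class has $q\ge2$ members, so two of these hyperplanes are parallel. Apply Lemma A.2 to both and normalize. Before normalization, the atoms are at most $2/s$ and the mass is $\mathbb E_r\lambda\ge1/2$. ∎

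For the first claim of the theorem, write $g_x(\theta,y)=\nabla L(\theta,(x,y))$. Apply Lemma A.4 with $G=(1,g_0,g_1)$ and $V=(g_0+g_1)/2$.

Draw the input from $(\mu+\mu')/2$ and label it by the indicator of the first hyperplane, or alternatively by the indicator of the second. The two resulting distributions are realizable and have opposite labels. Both have gradient $\mathbb E_\nu V$ at $\theta$, so $\theta$ is stationary for both.

The errors of any classifier on these two distributions sum to one. The bound on the SCO dimension now follows from the next lemma, because stationary points of a convex loss are minimizers. ∎

**Lemma A.5.** *Let $W\subseteq\mathbb R^d$ be nonempty and convex, let $L(\cdot,z):W\to[0,\infty)$ be convex, and let $\alpha>0$. There is a smooth convex loss on a compact convex $\Theta\subseteq W$ whose minimizers, for every $p\in\Delta$, are $\alpha$-minimizers of the original risk over $W$.*

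*Proof.* Work in the affine hull of $W$, and put $R^*(p)=\inf_WR_p$. By convexity, the infimum over the interior is the same.

The function $R^*$ is upper semicontinuous as an infimum of linear functions. It is also lower semicontinuous, because $p_j\to p$ implies $p_j\ge(1-o(1))p$, and $L\ge0$. By compactness of $\Delta$, some finite set of interior points contains an $\alpha/3$-minimizer for every $p$. Let $\Theta$ be its convex hull.

The losses are continuous near $\Theta$. Mollifying them gives smooth convex losses within $\alpha/3$ of the originals on $\Theta$, and these have the required property. ∎

### A.7 Proof of Proposition 3.2

Let $Z=\mathbb F_q^2$. The decisions are:

- each line $H$, with loss $\mathbf 1[z\notin H]$;
- each point $a$, with loss $\frac12\mathbf 1[z\ne a]$;
- abstention, with constant loss $c=1/(4n)$.

**Three constraints suffice.** Given $p$, choose $a$ with $p_a\ge1/n$ and fix this mass. Lines missing $a$, and points other than $a$, are then worse than abstention. The lines through $a$ partition the remaining mass $u=1-p_a$ into parts $u_i$. Line $i$ has risk $u-u_i$, and the point $a$ has risk $u/2$.

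If some $u_i>u/2$, fix $u_i$ too. The better of abstention and line $i$ is then optimal throughout the resulting set.

Otherwise, find the first part at which the cumulative mass reaches $u/2$. Group the parts into those before it, that part itself, and those after it. Each group has mass at most $u/2$. Fixing two group masses keeps every $u_i\le u/2$, so the better of abstention and the point $a$ is optimal throughout.

**The lower bound.** Suppose a calibrated convex loss has $d+1<\sqrt q/4$. We first show that, for one $\alpha>0$, all $\alpha$-minimizers for all $p$ have excess risk below $c$.

If not, there are $p_j\to p$ and $1/j$-minimizers $\theta_j$ for $p_j$ with excess risk at least $c$. As in Lemma A.5,
$$R_p(\theta_j)\le(1+o(1))R_{p_j}(\theta_j)\to R^*(p).$$
Calibration makes $\psi(\theta_j)$ optimal for $p$ for large $j$. Its excess risk under $p_j$ then tends to zero, a contradiction.

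Apply Lemma A.5, and then Lemma A.4 with $V=\nabla L$ and $G=(1,\nabla L)$ for the smoothed loss. This gives a common minimizer for distributions $\mu,\mu'$ on parallel lines. Both have optimal target risk zero and atoms at most $4/q<1/4$. Abstention has risk $c$, a point has risk at least $3/8$, and any line has risk at least $3/4$ under one of the two distributions. No decision has excess risk below $c$ under both, a contradiction. ∎

### A.8 Proof of Theorem 3.3

Take the $N=2k^3$ inputs $\{1,\dots,k\}\times\{1,\dots,2k^2\}$ and the $k^3$ lines $y_2=ay_1+b$ with integers $1\le a\le k$ and $1\le b\le k^2$. Each line contains $k$ inputs. Choose one subset of these inputs on each line, and let $\mathcal C$ consist of their indicators.

The choices give $2^{k^4}$ different sign matrices. The number of sign matrices of a given size, at most $N\times N$, with sign-rank at most $m$ is $2^{O(mN\log N)}$ (Alon et al., 1985). Some choice therefore has sign-rank $\Omega(k/\log k)$.

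For an input $y$ with label $x\in\{0,1\}$, put $\hat y=(1,y_1,y_2)^\top$ and
$$L(\theta,(x,y))=\|\theta-x\hat y\hat y^\top\|_F^2,$$
where $\theta$ ranges over a large ball of symmetric $3\times3$ matrices. The minimizer is $M(p)=\mathbb E_p[x\hat y\hat y^\top]$. Its range is spanned by the vectors $\hat y$ of the positive examples in the support of $p$.

For realizable $p$, the rank is at most two. At rank zero, return the zero classifier. At rank one, return the indicator of the unique positive input. At rank two, the range identifies the line, and we return its chosen subset. The error is zero in each case.

It remains to allow approximate minimizers. Fix $\beta\in(0,1/2)$. Since $\mathcal P$ is compact, each $t\in M(\mathcal P)$ has a radius $r_t>0$ such that $\psi(t)$ has error at most $\beta$ whenever $p\in\mathcal P$ and $\|M(p)-t\|_F<3r_t$. Cover $M(\mathcal P)$ by finitely many open balls with centers $t_i$ and radii $r_{t_i}$. Decode $\theta$ as $\psi(t_i)$ for any $i$ with $\|\theta-t_i\|_F<2r_{t_i}$.

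An $\alpha$-minimizer satisfies $\|\theta-M(p)\|_F\le\sqrt\alpha$. If $\sqrt\alpha<\min_ir_{t_i}$, such an index exists, and every such index gives error at most $\beta$. ∎
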